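# Coverage Error of the Revised Normal Boundary Intersection Method: Counterexamples and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revised normal boundary intersection (RNBI) method selects finitely many non-dominated points of a bounded multi-objective linear programme with $p$ objectives, using a grid of spacing $d_s$. Shao and Ehrgott state that it attains uniformity level $d_s$ and, if every projected non-dominated face has width at least $d_s$, coverage error at most $\sqrt p\,d_s$. We show that the coverage statement is false for every $p\ge3$, and we give a short proof of a corrected one. If the projected faces have width at least $(p-1)d_s$ and ratio of diameter to width at most $\kappa$, the coverage error is at most $(p-1)\kappa\sqrt p\,d_s$. For $p=2$ this is exactly the original statement. For every $p$, we also obtain both original bounds under the original width assumption, provided the method is run on an explicit finer grid and its output is filtered.

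*Keywords:* Multi-objective optimisation, linear programming, discrete representation, coverage error, lattice points

## 1. Introduction

A multi-objective linear programme (MOLP) usually has infinitely many non-dominated points, of which a decision maker can inspect only a few. These few should be well separated, and every non-dominated point should lie near one of them. The main result of Shao and Ehrgott (2016), their Theorems 5.1 and 5.2, asserts that the RNBI method meets both requirements, the second under an assumption on the width of the non-dominated faces.

This result cannot be proved as stated, because its coverage part is false for three or more objectives. The method can return no point at all, and even with a nonempty output its coverage error can be an arbitrarily large multiple of the grid spacing. We therefore prove the parts that are true and correct the rest.

- The uniformity bound holds for every $p$, and the coverage bound holds as stated for $p=2$ (Theorem 5.2 and Corollary 5.5).
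- For the unchanged method and any $p$, a coverage bound holds if the required width is multiplied by $p-1$ and the bound is allowed to depend on the shape of the faces (Theorem 5.4).
- For any $p$, the original assumption gives the original conclusion if the grid is refined and the output filtered (Theorem 5.6). This needs no knowledge of the non-dominated set, but more linear programmes must be solved.

The coverage proof has one idea: shrink a face towards the point to be covered, stopping while the shrunken copy is still wide enough to meet the grid. It uses no facet normals, angle estimates or weighted sum scalarisation.

Section 2 fixes the notation. Section 3 reviews earlier work and gives the counterexamples, and Section 4 describes the refinement. Section 5 contains the proofs of the bounds, Section 6 examines their sharpness, and Section 7 concludes.

## 2. Multi-objective Linear Programming and Finite Representations

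Consider the MOLP $\min\{Cx:x\in X\}$, where $C\in\mathbb R^{p\times n}$, $p\ge2$, and $X$ is a nonempty polytope. We assume that the polytope $Y=\{Cx:x\in X\}$ has more than one point. Vector inequalities are componentwise. We write $e$ for the vector of ones, $e^1,\dots,e^p$ for the unit vectors, and $d$ for Euclidean distance.

**Definition 2.1.** A point $y\in Y$ is *dominated* by $y'\in Y$ if $y'\le y$ and $y'\ne y$. The set of non-dominated points is $Y_N$. A *non-dominated face* is a face of $Y$ that is maximal among those contained in $Y_N$.

The set $Y_N$ is the union of the non-dominated faces (Yu and Zeleny, 1975). Indeed, a relative interior point of a face is a convex combination in which any chosen point of that face has positive weight. So if one point of a face is dominated, all its relative interior points are.

**Definition 2.2** (Sayin, 2000). A finite set $R\subseteq Y_N$ is *$\delta$-uniform* if its distinct points are at distance at least $\delta$. It is an *$\epsilon$-representation* of $Y_N$ if every point of $Y_N$ is within distance $\epsilon$ of a point of $R$. The least such $\epsilon$ is its *coverage error*.

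**Definition 2.3.** The *width* of a compact convex set $B$ lying in a hyperplane with normal $e$ is
$$w(B)=\min_{e^Tu=0,\ \|u\|=1}\Big(\max_{b\in B}u^Tb-\min_{b\in B}u^Tb\Big).$$

## 3. The RNBI Method and its Limitations

### 3.1. Brief Literature Review

The RNBI method takes its reference simplex from the global shooting method of Benson and Sayin (1997) and its parallel rays from the normal boundary intersection method of Das and Dennis (1998). Messac and Montaque (2026) also enlarge the reference domain in order to reach the whole non-dominated set. Representations with a prescribed coverage error are constructed by Sayin (2003) from a known efficient set, and by Kirlik and Sayin (2024) for discrete problems. We know of no other proof, and no earlier correction, of the coverage theorem of Shao and Ehrgott (2016).

Our tools are classical, and we prove them in the form needed. Lattice points in convex sets of given width were studied by Elkington and Hammer (1976), among others. Lemma 5.3 is a special case of the bound on the covering radius by the successive minima of the difference body; see Kannan and Lovász (1988). Lemma 5.1 is a Euclidean form of the Lipschitz property of scalarisation along a fixed direction (Tammer and Zălinescu, 2010). Proposition 5.7 uses the inequalities of the Voronoi cell of the lattice $A_{p-1}$ (Conway and Sloane, 1999). Filtering by distance is standard; see Steuer and Harris (1980).

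### 3.2. The Method

Define the anti-ideal point by $y^{AI}_i=\max_{y\in Y}y_i$, and put
$$\beta=\min_{y\in Y}e^Ty,\qquad L=e^Ty^{AI}-\beta>0,\qquad v^i=y^{AI}-Le^i .$$
Then $Y$ lies in the simplex
$$S=\{y:y\le y^{AI},\ e^Ty\ge\beta\}=\operatorname{conv}\{y^{AI},v^1,\dots,v^p\}.$$
The reference simplex $\hat S=\operatorname{conv}\{v^1,\dots,v^p\}$ is the intersection of $S$ with the hyperplane $H=\{y:e^Ty=\beta\}$. Let $\pi$ be the orthogonal projection onto $H$.

For an integer $m\ge1$, the *reference points* are the convex combinations of $v^1,\dots,v^p$ whose weights are multiples of $1/m$. Equivalently, they are the points of $\hat S$ in the lattice
$$\Lambda_m=\Big\{y^{AI}-\tfrac Lm z:z\in\mathbb Z^p,\ e^Tz=m\Big\}=v^p+\sum_{i=1}^{p-1}\mathbb Z\,b^i,\qquad b^i=\frac{v^i-v^p}{m}.$$
The least distance between points of $\Lambda_m$ is $d_s=\sqrt2L/m$, and
$$\|b^i\|=d_s,\qquad \operatorname{diam}S=\sqrt2L=m\,d_s. \tag{1}$$

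For each reference point $q$ the method solves
$$\min\{t:q+te\in Y,\ t\ge0\}. \tag{2}$$
If (2) has an optimal solution $t$, a second linear programme tests whether $q+te$ is non-dominated, and the point is kept if it is. The set of points kept is
$$R_m=\{y\in Y_N:\pi(y)\in\Lambda_m\}. \tag{3}$$
The inclusion $\subseteq$ is clear. Conversely, let $y\in Y_N$ and $q=\pi(y)\in\Lambda_m$. Then $y=q+te$ with $t\ge0$, so $q\le y^{AI}$ and $q$ is a reference point. No smaller $t$ is feasible in (2), since it would give a point dominating $y$.

In this notation, Theorems 5.1 and 5.2 of Shao and Ehrgott (2016) are the following statements.

> **(U)** $R_m$ is $d_s$-uniform.
>
> **(C)** If $w(\pi(F))\ge d_s$ for every non-dominated face $F$, then $R_m$ is a $\sqrt p\,d_s$-representation of $Y_N$.

### 3.3. Counterexamples to the Coverage Bound

The original argument for (C) infers from $w(\pi(F))\ge d_s$ that $\pi(F)$ contains a reference point. It then infers that every point of $\pi(F)$ is within $d_s$ of a reference point in $\pi(F)$. Both inferences are valid on a line. The next two examples show that each fails in higher dimensions.

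In both examples $C$ is the identity and $Y=X$ lies in $H$. Hence $Y_N=Y=\pi(Y)$, and $Y$ is the only non-dominated face.

**Example 3.1.** Let $p=3$, $m=2$ and
$$Y=\operatorname{conv}\{(3,2,0),\ (0,3,2),\ (2,0,3)\}.$$
Here $y^{AI}=(3,3,3)$, $\beta=5$, $L=4$ and $d_s=\sqrt8$. The triangle $Y$ is equilateral with side $\sqrt{14}$, so its width is $\sqrt{21/2}>d_s$.

The six reference points are the permutations of $(-1,3,3)$ and $(1,1,3)$. Each has a component equal to $3$. The only points of $Y$ with such a component are its vertices, and these are not reference points. Thus the assumption of (C) holds, but $R_2=\emptyset$.

**Example 3.2.** Let $p\ge3$ and let $1\le k<m$ be integers. Put
$$T=\operatorname{conv}\{(m-k)e^1+ke^i:i=1,\dots,p\},\qquad a=\tfrac12e^2+\big(m-\tfrac12\big)e^3,$$
and $Y=-\operatorname{conv}(T\cup\{a\})$. The points of $T\cup\{a\}$ are nonnegative with component sum $m$, and each component vanishes at $a$ or at $me^1\in T$. Hence $y^{AI}=0$, $L=m$ and $d_s=\sqrt2$. By (3), $R_m=Y\cap\mathbb Z^p$, which contains $-me^1$.

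For a unit vector $u$ with $e^Tu=0$, the range of $u^Tx$ over $T$ has length $k(\max_iu_i-\min_iu_i)\ge k\max_i|u_i|\ge k/\sqrt p$. Therefore
$$w(Y)\ge k/\sqrt p. \tag{4}$$

Now let $x=(1-s)a+sx'$, with $x'\in T$ and $0\le s\le1$, be an integer point. Its second component is $(1-s)/2+sx'_2$, where $0\le x'_2\le k$. For $s<1/(2k)$ this lies strictly between $0$ and $1$, so we must have $s\ge1/(2k)$. Then $x_1=sx'_1\ge(m-k)/(2k)$, whereas $a_1=0$. The non-dominated point $-a$ thus satisfies
$$d(-a,r)\ge\frac{m-k}{2k}\qquad\text{for all }r\in R_m. \tag{5}$$

Taking $k\ge M\sqrt{2p}$ and $m>k(1+2\sqrt2M)$ in (4) and (5) proves the following.

**Theorem 3.3.** *For every $p\ge3$ and $M>0$ there are an MOLP with $p$ objectives and an integer $m$ such that every projected non-dominated face has width at least $Md_s$, the set $R_m$ is nonempty, and its coverage error exceeds $Md_s$. In particular, (C) is false for every $p\ge3$.*

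The flatness of $Y$ is immaterial. In either example, take $c$ in the relative interior of $Y$ and replace $Y$ by $\operatorname{conv}(Y\cup\{c+\tau e\})$ for a small $\tau>0$. This makes $Y$ full-dimensional and leaves $y^{AI}$, $\beta$, $Y_N$ and the solutions of (2) unchanged. Moreover, (2) never returns a dominated point in these examples, so a different treatment of such points would not rescue (C).

## 4. The RNBI Method with Refinement and Filtering

Fix $m$, and with it the target spacing $d_s$. We keep the reference simplex and the subproblems, and add two steps.

*Refining the Grid.* Put $\ell=(p+1)m$ and compute $R_{\ell m}$, using the grid of spacing $d_s/\ell$. Since $\Lambda_m\subseteq\Lambda_{\ell m}$, equation (3) gives $R_m\subseteq R_{\ell m}$.

*Filtering the Points.* Start with $R^*=R_m$ and scan the other points of $R_{\ell m}$ in any order. Add a point to $R^*$ if it is at distance at least $d_s$ from all points already in $R^*$.

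The refined grid has $\binom{(p+1)m^2+p-1}{p-1}$ reference points instead of $\binom{m+p-1}{p-1}$. For fixed $p$, the order of the number of linear programmes is therefore squared.

## 5. Properties of the Methods

We first compare distances in $Y_N$ with distances in $H$. The following lemma replaces the analysis of angles in Shao and Ehrgott (2016), and it applies equally to points on different faces.

**Lemma 5.1.** *For all $y,y'\in Y_N$,*
$$d(\pi(y),\pi(y'))\le d(y,y')\le\sqrt p\;d(\pi(y),\pi(y')).$$

*Proof.* Let $z=y-y'$, with the points ordered so that $e^Tz\ge0$. As $y$ is non-dominated, some $z_j\le0$. By the Cauchy–Schwarz inequality, $0\le e^Tz\le\sum_{i\ne j}z_i\le\sqrt{p-1}\,\|z\|$. Hence $d(\pi(y),\pi(y'))^2=\|z\|^2-(e^Tz)^2/p$ lies between $\|z\|^2/p$ and $\|z\|^2$. $\square$

Distinct points of $R_m$ therefore project to distinct points of $\Lambda_m$, and they are at least as far apart as their projections. This proves (U).

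**Theorem 5.2.** *For every $p\ge2$, the set $R_m$ is $d_s$-uniform.*

For the coverage error we need a width that does force a lattice point.

**Lemma 5.3.** *Every compact convex set $B\subseteq H$ with $w(B)\ge(p-1)d_s$ contains a point of $\Lambda_m$.*

*Proof.* The support function of the compact convex set $B-B$ is at least $w(B)$ at every unit vector orthogonal to $e$. So $B-B$ contains every vector orthogonal to $e$ of length at most $w(B)$. In particular, for $i=1,\dots,p-1$ the set $B$ contains a segment from some point $a^i$ to $a^i+(p-1)b^i$. Let $\bar a$ be the mean of the $a^i$. Averaging one point from each segment gives
$$\bar a+\sum_{i=1}^{p-1}t_ib^i\in B\qquad\text{for all }t_1,\dots,t_{p-1}\in[0,1].$$
Write $\bar a=v^p+\sum_i\xi_ib^i$ and choose $t_i=\lceil\xi_i\rceil-\xi_i$. $\square$

**Theorem 5.4.** *Let $F$ be a non-dominated face with $w:=w(\pi(F))\ge(p-1)d_s$. For every $y\in F$ there is $r\in R_m\cap F$ with*
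$$d(y,r)\le(p-1)\,\frac{\operatorname{diam}F}{w}\,d_s. \tag{6}$$
*Consequently, if every non-dominated face $F$ satisfies $w(\pi(F))\ge(p-1)d_s$ and $\operatorname{diam}\pi(F)\le\kappa\,w(\pi(F))$, then $R_m$ is a $(p-1)\kappa\sqrt p\,d_s$-representation of $Y_N$.*

*Proof.* Let $s=(p-1)d_s/w\le1$. The set $G=(1-s)y+sF$ lies in $F$, contains $y$, and has a projection of width $sw=(p-1)d_s$. By Lemma 5.3 some $r\in G$ has $\pi(r)\in\Lambda_m$, and $r\in R_m$ by (3). Then $d(y,r)\le\operatorname{diam}G=s\operatorname{diam}F$, which is (6). The second statement follows because $\operatorname{diam}F\le\sqrt p\operatorname{diam}\pi(F)$ by Lemma 5.1. $\square$

If $p=2$, then $\pi(F)$ is a segment and its diameter equals its width. Thus we may take $p-1=\kappa=1$.

**Corollary 5.5.** *Statement (C) holds for $p=2$.*

For general $p$, the assumption of (C) bounds the ratio in (6) by $m$. The refinement in Section 4 is chosen to cancel this factor.

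**Theorem 5.6.** *Let $p\ge2$ and assume that $w(\pi(F))\ge d_s$ for every non-dominated face $F$. Then the refined and filtered set $R^*$ of Section 4 is a $d_s$-uniform $\sqrt p\,d_s$-representation of $Y_N$. Its coverage error is in fact at most $\frac{2p}{p+1}d_s$.*

*Proof.* The set $R^*$ lies in $Y_N$, and it is $d_s$-uniform by Theorem 5.2 and the filtering rule. Let $y$ belong to the non-dominated face $F$. Since $\ell\ge p-1$, inequality (6) applies to $F$ and the grid of spacing $d_s/\ell$. By (1), $\operatorname{diam}F\le md_s$, so there is $r\in R_{\ell m}$ with
$$d(y,r)\le(p-1)\,\frac{md_s}{d_s}\,\frac{d_s}{\ell}=\frac{p-1}{p+1}\,d_s.$$
By the filtering rule, $r$ is within $d_s$ of a point of $R^*$. Hence $y$ is within $\frac{2p}{p+1}d_s$ of that point. Finally, $\frac{2p}{p+1}\le\sqrt p$ because $2\sqrt p\le p+1$. $\square$

Our last result is not needed above. It shows that, for the unchanged method, the bound in (C) can fail only at points whose nearest lattice points lie outside $\pi(Y_N)$. It makes no assumption on widths.

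**Proposition 5.7.** *Let $y\in Y_N$ and let $q$ be a point of $\Lambda_m$ nearest to $\pi(y)$. If $q\in\pi(Y_N)$, then some $r\in R_m$ satisfies $d(y,r)\le\sqrt{p/2}\;d_s$.*

*Proof.* By (3), $q=\pi(r)$ for some $r\in R_m$. Put $h=L/m=d_s/\sqrt2$ and $u=q-\pi(y)$. For $i\ne j$ the point $q-h(e^i-e^j)$ lies in $\Lambda_m$, so $\|u-h(e^i-e^j)\|\ge\|u\|$, that is, $u_i-u_j\le h$. The vector $z=r-y$ differs from $u$ by a multiple of $e$, so its components also differ by at most $h$. As $r$ and $y$ are non-dominated, $z$ has a nonpositive and a nonnegative component. Hence $|z_i|\le h$ for all $i$, and $\|z\|\le\sqrt p\,h$. $\square$

## 6. Examples on the Sharpness of the Bounds

For fixed $p\ge3$, Example 3.2 shows that both corrections have the right order of magnitude.

First, take $k\ge(p-1)\sqrt{2p}$ and $m\ge2k$, so that Theorem 5.4 applies. By (1) and (4), the ratio $\kappa=\operatorname{diam}Y/w(Y)$ is at most $\sqrt{2p}\,m/k$. By (5), the coverage error is at least
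$$\frac m{4k}\ge\frac{\kappa\,d_s}{8\sqrt p}.$$
As $m\to\infty$ with $k$ fixed, this error tends to infinity, and by Theorem 5.4 so does $\kappa$. The linear dependence on $\kappa$ therefore cannot be improved.

Second, let $m>p$, let $\ell\ge1$ be any integer, and use Example 3.2 with $(p\ell,m\ell)$ in place of $(k,m)$. The grid $\Lambda_m$ then has spacing $d_s=\sqrt2\,\ell$. By (4), $w(Y)\ge\sqrt p\,\ell\ge d_s$, so the assumption of (C) holds. By (5), the coverage error of $R_{\ell m}$ is at least $(m-p)/(2p)$. This exceeds $\sqrt p\,d_s$ unless
$$\ell\ge\frac{m-p}{(2p)^{3/2}}.$$
A refinement factor that works for all instances must thus grow linearly with $m$, as ours does.

## 7. Conclusion and Future Work

The uniformity guarantee of the RNBI method is valid for any number of objectives. Its stated coverage guarantee is valid for two objectives and false for more, because a wide face can have a long tip that passes between the reference rays. Shrinking a face gives a correct bound for faces of projected width at least $(p-1)d_s$, in terms of their shape. With refinement and filtering, the same argument recovers the original bounds under the original width assumption.

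We have not optimised the dependence of the constants on $p$. We also leave open how much of the cost of uniform refinement can be saved by refining only near the boundary of $\pi(Y_N)$, as Proposition 5.7 suggests.
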